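# On Capacity of Cognitive Radio Networks With Many Cooperating Secondary Users and Unknown Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $L$ cooperating secondary users can raise the throughput of a primary user when they do not know the phases of their links to the primary destination. Secondary users hear the primary source but not each other. They may use arbitrary block codes, and all fading magnitudes may be known to every node. For symmetric Rayleigh block fading with fixed power per user and no feedback, we show that capacity is $\Theta(\log\log L)$, uniformly in the coherence time. The cut-set bound is of order $\log L$. An upper bound of order $\log\log L$ also holds for outage capacity under quasi-static fading, and for stable throughput of protocols that serve one packet at a time and use feedback only to stop. Hence best relay retransmission is order-optimal among such protocols. The main tool is a new central limit theorem whose error per coordinate does not depend on the dimension.

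## I. Introduction

In a cooperative cognitive radio network, secondary users (SUs) overhear a primary user (PU) and help deliver its packets [1], [2]. Kulkarni and Banerjee [1] analyzed three such protocols. In all relay cooperation (ARC), every SU that has decoded a failed packet joins its retransmission. In the two forms of best relay cooperation (R-BRC and NR-BRC), only a selected SU does. None of the three uses the phases of the SU links to the PU destination, and each link stays constant over a whole codeword.

This leaves open how much any method of cooperation could gain. Together the SUs receive $L$ times the energy of one user, and they can transmit $L$ times its energy. The cut-set bound therefore grows as $\log L$, and this order is attained when phases are known [3], [4]. Selecting one good SU gives only order $\log\log L$. One might hope to close the gap by compression, lattice coding or nonlinear computation over the air. We show that this is impossible.

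### A. Main results

Throughout, SUs do not hear each other, and their forward phases are independent, uniform and unknown to the transmitters.

- We bound the mutual information of every relaying code without feedback (Theorem 4). One unknown phase per SU suffices, even if it never changes. The bound per symbol does not depend on the block length.
- For Rayleigh block fading with fixed power per user and no feedback, capacity is at most $22\log\log L+O(1)$ for every coherence time. In the symmetric case it is at least $\frac12\log\log L-O(1)$ (Theorem 5).
- Every protocol that serves one packet at a time, with feedback used only to stop, has stable throughput $O(\log\log L)$. With perfect sensing, each protocol of [1] attains this order in the outage model of that paper (Claim 6).
- We prove a dimension-free central limit theorem (Claim 1). Roughly, an isotropic sum of independent codewords with random signs is close to Gaussian if weak Gaussian noise hides each codeword.

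We determine the order of growth, but not the leading constant.

### B. Related work

Rates of particular schemes without forward channel knowledge were derived in [4], [5]. Niesen and Diggavi [6] approximated capacity when the gains are fixed and known. For fading layered networks, Kolte, Özgür and El Gamal [7] came within a gap of the cut-set bound that is logarithmic in the depth. Their general gap for a single layer of $L$ relays is of order $\log L$, which is the whole quantity in question here. Ng and Goldsmith [8] used cut-set bounds to show a need for transmitter channel knowledge in clustered networks. In our model the cut-set bound itself is of order $\log L$. Improvements on it for one or two relays appear in [9]–[11]. We know of no published $o(\log L)$ converse for arbitrary codes in our model.

The aligned image set method [12] exploits channel uncertainty that is renewed in every symbol. Here there may be only $L$ random phases for an arbitrarily long codeword, so a different argument is needed.

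Our use of reverse hypercontractivity follows Liu and Özgür [10]. The Gaussian observations of Section IV are a form of stochastic localization [13]. Submodularity of the entropy of sums is from [14]. The proof of Claim 1 combines the forward and backward martingales of Lyons and Zheng [15] with a cancellation of Hermite degrees modelled on Pisier's K-convexity argument [16]. Wasserstein central limit theorems under boundedness or log-concavity are given in [17]. For lattices, the reverse Minkowski theorem [18] is similar in spirit to Claim 1.

### C. Organization

Section II gives the model and Section III the central limit theorem. Section IV constructs side information for the destination, and Section V proves the mutual information bound. Section VI derives the results on capacity and stable throughput. Section VII concludes.

## II. System model

### A. Physical layer model

A slot has $T\ge1$ symbols. In slot $b$, the PU source sends $X_b\in\mathbb C^T$ and SU $i$ sends $X_{i,b}$. SU $i$ and the PU destination receive

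$$Y_{i,b}=h_{i,b}X_b+Z_{i,b},\qquad V_b=h_{0,b}X_b+\sum_{i=1}^L g_{i,b}X_{i,b}+Z_b .$$

The noises are independent $\mathcal{CN}(0,I)$ vectors. The coefficients are independent circular Gaussians with variances at most a constant $\gamma$. In the *symmetric case*, $h_{i,b}$ and $g_{i,b}$ for $i\ge1$ have fixed positive variances $\sigma_{PS}^2$ and $\sigma_{SD}^2$.

The *state* consists of all $h_{i,b}$, all magnitudes $|g_{i,b}|$ and any shared randomness. Every node knows it in advance. Only the destination knows the phases of the $g_{i,b}$. Given the state, each transmitter has expected energy at most $T$ in each slot.

### B. Capacity and stable throughput

In a code of $N$ slots, the source encodes a uniform message $M$. Each SU sends an arbitrary randomized function of the state and its own received sequence. For upper bounds we allow SUs to be full-duplex and noncausal. Their private randomness can include sensing errors and their own packets. Capacity $\mathcal C$ is the supremum of reliable rates in nats per symbol.

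A *retransmission protocol* starts afresh for each packet of $\mathcal B$ uniform bits. It transmits as above until the destination sends an ACK, and it uses no other feedback. If the mean service time is $1/\mu_P$ slots, its stable throughput is $\mu_P\mathcal B\log 2/T$.

### C. Reduced model

Section VI reduces the problem to the following channel on $\mathbb C^n$:

$$Y_i=X+Z_i,\qquad V=\sum_{i=1}^L\theta_iU_i+Z. \tag{1}$$

Here $X$ has an arbitrary law, and $U_i$ is a function of $Y_i$ and private randomness. The scalars $\theta_i$ are uniform on the unit circle and independent of each other and of everything else. We assume

$$E\|X\|^2\le n\Gamma_1,\qquad \sum_iE\|U_i\|^2\le n\Gamma_2 .$$

Logarithms are natural, and $c$ denotes absolute constants. We write $\|\cdot\|_1$ for trace norm, $\|\cdot\|_F$ for Frobenius norm and $W_2$ for quadratic Wasserstein distance. For a random vector $A$, we put $\|A\|_{2}=(E\|A\|^2)^{1/2}$. The symbols $Z',Z''$ denote fresh standard Gaussian vectors.

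## III. A dimension-free central limit theorem

**Claim 1.** *Let $0<\tau\le\frac12$, let $k\ge\tau^{-4}$ be an integer, put $q=\lceil\log k\rceil$, and let $0<\sigma\le\tau^2/(4q)$. Let $e\in\mathbb R^m$ be a random vector with side information $S$. Suppose that*

$$\|kE[ee^{\mathsf T}]-I\|_1\le xm,\qquad E\,W_2^2\Big(\mathrm{law}(e+\sigma Z'\mid S),\ \mathcal N\big(0,(\sigma^2+\tfrac1k)I\big)\Big)\le \frac{xm}{k}. \tag{2}$$

*Let $(e_a,S_a)_{a\le k}$ be independent copies and $\varepsilon_a$ independent uniform signs. There is a coupling with a vector $G\sim\mathcal N(0,I)$, independent of $(S_a,\varepsilon_a)_{a\le k}$, such that*

$$E\Big\|\sum_{a\le k}\varepsilon_ae_a-G\Big\|^2\le c\,m\,(\tau^2+x/\tau^2).$$

*Proof:* We add the summands one at a time to a small Gaussian reservoir, and each time remove a Gaussian vector in exchange. Rare auxiliary exchanges prevent the errors from adding coherently.

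*1) Exact isotropy.* Put $B=kE[ee^{\mathsf T}]$. Replace $e$ by $\min(I,B^{-1/2})e$ plus an independent $\mathcal N(0,(I-B)_+/k)$ vector. In mean square, this changes $e$ by at most $xm/k$ and the signed sum by at most $xm$. So we may assume $E[ee^{\mathsf T}]=I/k$, with $4x$ in place of $x$ in the second condition of (2).

*2) One exchange.* Take $u\sim\mathcal N(0,\sigma^2I)$ independent of $(e,S)$, and let $y=u+e$. By (2) there is $y'\sim\mathcal N(0,(\sigma^2+1/k)I)$, independent of $S$, such that $\Delta=y'-y$ satisfies

$$\delta^2:=E\|\Delta\|^2\le4xm/k .$$

By polar decomposition we can rotate $y'$ so that $E[y'y^{\mathsf T}]$ is symmetric positive semidefinite. This does not increase $\delta$. Since $y$ and $y'$ have equal second moments, we then have $E[\Delta(y+y')^{\mathsf T}]=0$.

Using fresh randomness, split $y'=u'+g$ into independent vectors $u'\sim\mathcal N(0,\sigma^2I)$ and $g\sim\mathcal N(0,I/k)$. Then

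$$u'-u=e-g+\Delta,\qquad \big\|E[\Delta(u+u')^{\mathsf T}]\big\|_F=\big\|E[\Delta(e+g)^{\mathsf T}]\big\|_F\le\frac{2\delta}{\sqrt k}. \tag{3}$$

The last step is Bessel's inequality, applied to $\sqrt k\,e$ and to $\sqrt k\,g$.

Multiply all these vectors by one uniform sign, include that sign in $S$, and keep the same names. The function

$$\psi(z)=E[\Delta\mid u=\sigma z]+E[\Delta\mid u'=\sigma z]$$

is now odd. Let $\psi_j$ be its Hermite component of degree $j$ under the standard Gaussian law. By Jensen's inequality and (3),

$$\|\psi\|_2\le2\delta,\qquad\|\psi_1\|_2\le\frac{2\delta}{\sigma\sqrt k}. \tag{4}$$

*3) Weights.* Every polynomial $\pi$ of degree at most $q$ satisfies

$$|\pi(1)|\le4\max\{|\pi(t^2)|:\ 1/\tau\le t\le2q/\tau\}.$$

Indeed, when the range of $t^2$ is mapped to $[-1,1]$, the point $1$ lands within $q^{-2}$ of that interval. The extremal property of Chebyshev polynomials then gives the factor $\cosh\sqrt2<4$.

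By the Hahn–Banach theorem there is a signed measure $\mu$ on $[1/\tau,2q/\tau]$, of total variation at most $4$, with $\int\pi(t^2)\,d\mu=-\pi(1)$ for all such $\pi$. Let $\omega$ be the unit mass at $t=1$ plus $t^{-4}\mu(dt)$. Its total variation $\|\omega\|$ lies in $[1,2]$, and

$$\int t^{j+1}d\omega=0\quad(j=3,5,\dots,2q+3),\qquad\int_{t>1}t^2\,d|\omega|\le4\tau^2. \tag{5}$$

On its support, $t\sigma/\tau\le\frac12$.

*4) The reservoir.* Draw a type $t$ from $|\omega|/\|\omega\|$. Independently draw an exchange as in step 2 and a vector $w\sim\mathcal N(0,(\tau^2-t^2\sigma^2)I)$. Where $\omega$ is positive, the step goes from $tu+w$ to $tu'+w$. Where $\omega$ is negative, it goes in the opposite direction.

Given $(t,S)$, both endpoints have law $\mathcal N(0,\tau^2I)$. Gluing such steps at their endpoints therefore gives a stationary Markov chain $W_0,W_1,\dots$ whose labels $(t_a,S_a)$ are independent. If $s_a=\pm1$ is the direction of step $a$, then

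$$W_a-W_{a-1}=s_at_a(e_a-g_a)+\xi_a,\qquad \xi_a=s_at_a\Delta_a. \tag{6}$$

Condition on all labels. In a positive step, $e_a$ is independent of $W_{a-1}$, and hence of all earlier steps. Likewise $g_a$ is independent of $W_a$, and hence of all later steps. In a negative step these roles are exchanged. Thus, among steps of one direction, the $e_a$ are mutually independent with their prescribed laws. The same holds for the $g_a$.

*5) Accumulated error.* Let $f_+(z)=E[\xi_1\mid W_0=z]$ and $f_-(z)=E[\xi_1\mid W_1=z]$. The differences $\xi_a-f_+(W_{a-1})$ are forward martingale differences, and $\xi_a-f_-(W_a)$ are backward martingale differences. Put $k_1=\lceil k\|\omega\|\rceil$. Averaging the two decompositions gives

$$\Big\|\sum_{a\le k_1}\xi_a\Big\|_2\le(\sqrt{k_1}+1)\|\xi_1\|_2+\frac{k_1}2\|(f_++f_-)(W_0)\|_2. \tag{7}$$

The correlation between $u$ and $tu+w$ is $t\sigma/\tau$, and similarly for $u'$. Reversing a step negates its contribution to $f_++f_-$. Mehler's formula therefore gives

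$$(f_++f_-)(\tau z)=\frac1{\|\omega\|}\sum_{j\text{ odd}}\Big(\frac\sigma\tau\Big)^j\Big(\int t^{j+1}d\omega\Big)\psi_j(z).$$

By (4) and (5), the term $j=1$ has norm at most $4\delta/(\tau\sqrt k)$. The terms $3\le j\le2q+3$ vanish. Each later coefficient is at most $2^{-j}\int t\,d|\omega|\le2/k$ in absolute value. Also $\|\xi_1\|_2\le\sqrt2\,\delta$. Hence (7) is at most $c\sqrt k\,\delta/\tau\le c\sqrt{xm}/\tau$.

*6) Summation.* Sum (6) over $a\le k_1$. The left side has mean square at most $4\tau^2m$. Steps with $t>1$ contribute four sums, one of $e$'s and one of $g$'s for each direction. Each has independent centered terms given the types, so (5) bounds its mean square by $c\tau^2m$.

It remains to consider the steps with $t=1$. Their number $k'$ is binomial, and $E|k'-k|\le3\sqrt k$. Using instead the first $k$ such steps of the infinite chain changes their sum by at most $cm/\sqrt k\le c\tau^2m$ in mean square. Let $G$ be the sum of the $g_a$ over these $k$ steps. By step 4 it is standard Gaussian given all labels, and the claim follows. ∎

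## IV. Side information for the destination

We return to (1). By adding silent SUs, assume $L\ge\max(L_0,1+\Gamma_2)$, where $L_0$ is a large absolute constant. Put $\ell=\log L$.

**Table I. Parameters of the construction**

| Symbol | Value | Meaning |
|---|---|---|
| $\eta$ | $\ell^{-2}$ | accuracy |
| $R$ | $\lceil\ell^5\rceil$ | number of rounds |
| $d$ | $64\ell^6$ | SNR of an observation of an SU signal |
| $K$ | $4\ell^9R$ | SNR of an observation of $X$ |
| $\alpha$ | $\eta^2/R$ | variance of a part of each SU's noise |

We use three smoothing inequalities, derived in the appendices. Let $J$ be generated from $Y=X+Z'$ by a channel with bounded density. Let $\xi\sim\mathcal{CN}(0,I/K)$ be independent of these variables. Write $Z'$ as $\zeta\sim\mathcal{CN}(0,\alpha I)$ plus an independent Gaussian. Then

$$I(X;J\mid X+\xi)\le\frac{I(Y;J\mid X)}{K-1}, \tag{8}$$

$$I(\zeta;J\mid X)\le\alpha\, I(Y;J\mid X). \tag{9}$$

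Next, let $0\preceq H\preceq I$ be a matrix function of a standard Gaussian vector, with mean $\bar H$. Put $T_\rho H(z)=EH(\rho z+\sqrt{1-\rho^2}Z')$. Then

$$\big(E\|T_\rho H-\bar H\|_1\big)^2\le2\rho^2\,\mathrm{tr}\bar H\cdot\mathrm{tr}(-\bar H\log\bar H). \tag{10}$$

**Claim 2.** *There are variables $O$ and $J=(J_1,\dots,J_L)$, generated independently of $(\theta,Z)$, a matrix $C=C(O)\succeq I$, and residuals $e_i=C^{-1/2}(U_i-E[U_i\mid O,J_i])$ with the following properties.*

1. *Given $(X,O)$, the pairs $(e_i,J_i)$ are independent.*
2. *$C^{-1}+\sum_iE[e_ie_i^*\mid O]=I$ and $E\,\mathrm{tr}\,C\le nL$.*
3. *$I(X;O,J)\le n\log(1+16\ell^{19}\Gamma_1)+n$.*
4. *$E\mathcal D\le3\eta^2dn$, where*
$$\mathcal D=\sum_iE\Big[D\big(\mathrm{law}(\sqrt d\,e_i+Z'\mid X,O,J_i)\,\big\|\,\mathcal{CN}(0,I)\big)\,\Big|\,X,O\Big].$$
5. *$E\|B-I\|_1\le7\eta n$, where $B=C^{-1}+\sum_iE[e_ie_i^*\mid X,O]$.*

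*Proof:* Start with empty $O_0$ and $J_{i,0}$. With fresh noise in each observation, define

$$C_r=I+\sum_iE\big[\mathrm{Cov}(U_i\mid O_r,J_{i,r})\mid O_r\big],$$

$$O_{r+1}=(O_r,\ X+Z'/\sqrt K),\qquad J_{i,r+1}=(J_{i,r},\ \sqrt d\,C_r^{-1/2}U_i+Z'').$$

We have $\log\det C_0\le n\ell$ and $C_R\succeq I$. So there is a deterministic $r<R$ with

$$E\log\det C_r-E\log\det C_{r+1}\le\eta^2n .$$

Let $O,J_i,C$ be the variables of this round, and $O',J_i'$ those of the next. Properties 1 and 2 follow from the construction. Given $(O,J_i)$, the new observation of SU $i$ is equivalent to $Q_i=\sqrt d\,e_i+Z''$.

Put $\hat C=C^{-1/2}C_{r+1}C^{-1/2}$ and $\hat e_i=E[e_i\mid O',J_i']$. Then

$$\hat C=E[B\mid O']-\sum_iE[\hat e_i\hat e_i^*\mid O'],\qquad E\,\mathrm{tr}B=n .$$

Since $\log\det\hat C\le\mathrm{tr}\,\hat C-n$,

$$\sum_iE\|\hat e_i\|^2\le\eta^2n. \tag{11}$$

Apply $(\sqrt y-1)^2\le y-1-\log y$ to the eigenvalues of $\hat C$. Cauchy–Schwarz gives $E\|\hat C-I\|_1\le2\eta n$, and so

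$$E\big\|E[B\mid O']-I\big\|_1\le3\eta n. \tag{12}$$

*Property 3.* In every round, the whitened residuals have total expected energy at most $n$. The information in a Gaussian observation is at most its signal energy. The chain rule thus gives

$$\sum_iI(Y_i;J_i'\mid X,O)\le\sum_iI(U_i;J_i'\mid O)\le Rdn. \tag{13}$$

The last observation in $O'$ is not used to generate $J_i'$. So (8) applies given $O$, and

$$\sum_iI(X;J_i'\mid O')\le\frac{Rdn}{K-1}\le\min(n,\eta^2dn). \tag{14}$$

By conditional independence, $I(X;O,J)$ is at most $I(X;O')$ plus the left side of (14). Finally $I(X;O')\le n\log(1+RK\Gamma_1)$ and $RK\le16\ell^{19}$.

*Property 4.* The derivative of Gaussian mutual information in SNR is the minimum mean square error, which is decreasing [19]. Hence

$$E\,D\big(\mathrm{law}(Q_i\mid O',J_i)\,\|\,\mathcal{CN}(0,I)\big)=dE\|e_i\|^2-I(e_i;Q_i\mid O',J_i)\le dE\|\hat e_i\|^2 .$$

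Let $\zeta_i$ be a part of $Z_i$ with variance $\alpha$, as in (9). Conditioning also on $(X,\zeta_i)$ increases the mean divergence by $I(Q_i;X,\zeta_i\mid O',J_i)$. This is at most $I(X;J_i'\mid O')+I(\zeta_i;J_i'\mid X,O)$. By (9), (11), (13) and (14),

$$\sum_iE\,D\big(\mathrm{law}(Q_i\mid X,\zeta_i,O,J_i)\,\|\,\mathcal{CN}(0,I)\big)\le3\eta^2dn. \tag{15}$$

Convexity lets us drop $\zeta_i$ from the conditioning, which proves property 4.

*Property 5.* For fixed $O$, the matrix $H_i=E[e_ie_i^*\mid X,\zeta_i,O]$ is a function of $X+\zeta_i$. A law with second moment $I+dH_i$ has divergence at least $d\,\mathrm{tr}H_i-\log\det(I+dH_i)$ from $\mathcal{CN}(0,I)$.

Obtain $H_i^0$ from $H_i$ by replacing all eigenvalues above $1$ by zero. Since $y-\log(1+y)\ge y/2$ for $y\ge3$, (15) and convexity give

$$\sum_iE\,\mathrm{tr}(H_i-H_i^0)\le6\eta^2n\le\eta n. \tag{16}$$

Let $X+\xi$ be the last observation in $O'$. With $\zeta'\sim\mathcal{CN}(0,(\alpha-1/K)I)$, define

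$$\tilde B=C^{-1}+\sum_iE_{\zeta'}H_i^0(X+\xi+\zeta').$$

This is a function of $O'$. Apply (10) to each $H_i^0$ given $(X,O)$, with $\rho^2=1/(K\alpha)=\eta^2/(4\ell)$. The means $\bar H_i$ satisfy $\sum_iE\,\mathrm{tr}\bar H_i\le n$. Because $-y\log y\le y\ell+1/L$, they also satisfy $\sum_iE\,\mathrm{tr}(-\bar H_i\log\bar H_i)\le n(\ell+1)$. Cauchy–Schwarz and (16) now give

$$E\|B-\tilde B\|_1\le\rho n\sqrt{2(\ell+1)}+\eta n\le2\eta n .$$

By Jensen's inequality, the same bound holds with $E[B\mid O']$ in place of $B$. Together with (12), this proves property 5. ∎

## V. Mutual information bound

Given $(O,J,\theta)$, the output $V$ is equivalent to

$$\tilde V=\sum_i\theta_ie_i+C^{-1/2}Z .$$

The phases cancel all cross terms, so $E[\tilde V\tilde V^*]=I$. Therefore

$$h(\tilde V\mid O,J,\theta)\le n\log(\pi e). \tag{17}$$

We show that knowing $X$ cannot reduce this entropy by much.

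**Claim 3.** $h(\tilde V\mid X,O,J,\theta)\ge n\log(\pi e)-2n\log\ell-cn$.

*Proof:* Fix $(X,O)$ until the last step. Put $p=\ell^{-2}$, $\tau^2=1/\ell$ and $\sigma=1/(8\ell^2)$, so that $p\sigma^2d=1$.

*1) A sparse sum is nearly Gaussian.* Draw a uniform index $i$, a uniform phase $\theta'$, a Bernoulli($p$) variable $\chi$, and a fresh copy $(e_i^\circ,J_i^\circ)$ of $(e_i,J_i)$. Set

$$e=\frac{\chi\theta'e_i^\circ}{\sqrt p}+\frac{C^{-1/2}Z''}{\sqrt L},\qquad S=(i,\theta',\chi,J_i^\circ).$$

Then $LE[ee^*]=B$ and $E[ee^{\mathsf T}]=0$.

Talagrand's inequality [20] states that $W_2^2(\nu,\mathcal{CN}(0,\sigma^2I))\le\sigma^2D(\nu\,\|\,\mathcal{CN}(0,\sigma^2I))$. Apply it, given $S$, to the first term of $e$ plus $\sigma Z'$. The mean squared distance is at most $p\sigma^2\mathcal D/L=\mathcal D/(dL)$.

Adding the second term of $e$ to both laws does not increase their distance. The resulting Gaussian is within squared distance $n/(4\sigma^2L^2)$ of $\mathcal{CN}(0,(\sigma^2+1/L)I)$.

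Identify $z\in\mathbb C^n$ with $\sqrt2(\mathrm{Re}\,z,\mathrm{Im}\,z)$. Then (2) holds with $k=L$ and

$$x=\frac{\|B-I\|_1}n+\frac{2\mathcal D}{dn}+\frac1{\sigma^2L}.$$

Let $A$ be the signed sum of $L$ copies of $e$, and let $G\sim\mathcal{CN}(0,I)$ be given by Claim 1. We take this whole construction independent of the actual SUs. By Claim 2, the average of $x$ over $(X,O)$ is at most $9\eta$. So on average

$$E\|A-G\|^2\le cn/\ell. \tag{18}$$

*2) Two rules for entropy.* Condition all entropies on $(J,\theta)$ and on the side information and signs of the copies. For a signal $F$ and an independent noise $N$, put

$$\mathcal I(F\mid N)=h(F+N)-h(N)=I(F;F+N).$$

Adding independent noise reduces $\mathcal I$. The chain rule and data processing give

$$\mathcal I(F+F'\mid N)\le\mathcal I(F\mid N)+\mathcal I(F'\mid N), \tag{19}$$

$$\mathcal I(F+F'\mid N+N')\le\mathcal I(F\mid N)+\mathcal I(F'\mid N'). \tag{20}$$

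In (19), $F$ and $F'$ must be independent. In (20), they may be dependent, while $N$, $N'$ and $(F,F')$ are independent.

*3) Adding copies of the SU signals changes the entropy little.* For $\mathcal S\subseteq\{1,\dots,L\}$, let

$$N_{\mathcal S}=\sum_{i\in\mathcal S}\theta_ie_i+(2C)^{-1/2}Z',\qquad\varphi(\mathcal S)=h(N_{\mathcal S})-h(N_\emptyset).$$

The function $\varphi$ is increasing and submodular. Let $\Phi$ be its value on the full set. Undoing the whitening and using the power constraint shows that the average of $\Phi$ over $(X,O)$ is at most $n\log(1+2\Gamma_2)\le2n\ell$.

Every $t\in[0,2]$ is a sum of two complex numbers of modulus one. Multiplying $\theta'$ by either of them preserves its law. Also, $\tilde V$ is distributed as $N_{\mathcal S}+N_{\mathcal S^c}$ with independent Gaussian parts. Apply (20) and average over a uniformly random $\mathcal S$:

$$\begin{aligned}\sum_i\mathcal I(t\theta'e_i^\circ\mid\tilde V)&\le2\sum_iE_{\mathcal S}\,\mathcal I(\theta'e_i^\circ\mid N_{\mathcal S\setminus i})\\&=4E_{\mathcal S}\sum_{i\in\mathcal S}\big[\varphi(\mathcal S)-\varphi(\mathcal S\setminus i)\big]\le4\Phi .\end{aligned}$$

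Now apply (19) to the independent terms of $A$. For $0<r\le\sqrt p/2$, this gives

$$\mathcal I(\sqrt3\,rA\mid\tilde V)\le4p\Phi+3r^2n, \tag{21}$$

where the last term accounts for the Gaussian part of $A$.

*4) Summation over scales.* Let $f(r)=h(\tilde V+rZ')$. Since $G$ is independent of the side information, (20) and (21) give

$$f(2r)-f(r)=\mathcal I(\sqrt3\,rG\mid\tilde V+rZ')\le4p\Phi+3r^2n+3E\|G-A\|^2 .$$

By (18), the right side has average at most $cn/\ell$ over $(X,O)$. Sum over $r=2^{-j}\sqrt p$ for $j=1,\dots,\lceil\ell\rceil$. The total has average at most $cn$.

At the smallest scale we have $r^2\le1/L$, so

$$f(r)-f(0)\le\log\det(I+r^2C)\le\mathrm{tr}\,C/L .$$

This has average at most $n$. At the largest scale, $f(\sqrt p)\ge n\log(\pi ep)$. Combining the three bounds proves the claim. ∎

**Theorem 4.** *There is an absolute constant $c_0$ such that, in model (1), for every $n$, every law of $X$ and all SU mappings,*

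$$\frac1nI(X;V\mid\theta)\le\log(1+\Gamma_1)+21\log\log(L+\Gamma_2+2)+c_0 .$$

*Proof:* We have

$$I(X;V\mid\theta)\le I(X;O,J)+h(\tilde V\mid O,J,\theta)-h(\tilde V\mid X,O,J,\theta).$$

By Claim 2, (17) and Claim 3, this is at most $n[\log(1+\Gamma_1)+19\log\ell+2\log\ell+c]$. The padded number of SUs can be taken to be at most $\max(L_0,L+\Gamma_2+2)$. ∎

## VI. Throughput results and discussion

### A. Capacity and outage capacity

Define

$$\bar{\mathcal C}=\log(1+2\gamma)+\log\big(1+\gamma(1+\log L)\big)+21\log\log\big((1+2\gamma)L+2\big)+c_0 .$$

For fixed $\gamma$, this is $22\log\log L+O(1)$.

**Theorem 5.** *In the model of Section II-A, every code of $N$ slots without feedback, with error probability $\epsilon$, satisfies*

$$(1-\epsilon)H(M)\le NT\bar{\mathcal C}+\log2. \tag{22}$$

*In the symmetric case, with constants independent of $T$,*

$$\tfrac12\log\log L-O(1)\le\mathcal C\le22\log\log L+O(1).$$

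*Proof:* Write the phase of $g_{i,b}$ as $\theta_i\phi_{i,b}$, with all factors independent and uniform. Condition on the state and on all $\phi_{i,b}$.

Split the destination noise into two halves. Give the destination the direct signal and the SU signal separately, each with one half. The two outputs are independent given the codeword, so their mutual informations can be bounded separately. The first carries at most $NT\log(1+2\gamma)$ nats on average.

For the second, put $n=NT$ and

$$X=\big(\max_{i\ge1}|h_{i,b}|\,X_b\big)_b,\qquad U_i=\sqrt2\,\big(|g_{i,b}|\phi_{i,b}X_{i,b}\big)_b .$$

SU $i$ can simulate its actual observation from $X+Z_i$ by scaling and adding noise. We are thus in model (1). Averaged over the state, $\Gamma_1\le\gamma(1+\log L)$ and $\Gamma_2\le2\gamma L$. Theorem 4, Jensen's inequality and Fano's inequality give (22).

For the lower bound, split the message equally among the SUs, with a separate code for each part. In odd slots the source transmits to the SU with the largest $|h_{i,b}|$. In even slots the SU with the largest $|g_{i,b}|$ forwards data decoded in the previous coding block. By symmetry each SU receives an equal share of both hops. The rate is

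$$\tfrac12\min\Big\{E\log\big(1+\max_i|h_{i,b}|^2\big),\ E\log\big(1+\max_i|g_{i,b}|^2\big)\Big\}=\tfrac12\log\log L-O(1).\qquad∎$$

Taking $N=1$ and $T\to\infty$ in (22) bounds the quasi-static $\epsilon$-outage capacity by $\bar{\mathcal C}/(1-\epsilon)$.

### B. Stable throughput

In the outage model of [1], a packet of rate $\log(1+\beta)$ is received when its SINR exceeds $\beta$.

**Claim 6.** *Every retransmission protocol with $\mathcal B\ge4$ and packet error probability at most $1/4$ has stable throughput at most $16\bar{\mathcal C}$. In the symmetric outage model with perfect sensing, ARC, R-BRC and NR-BRC each attain $\frac12\log\log L-O(1)$ for a suitable $\beta$.*

*Proof:* Until the ACK, all feedback is NACK. Running the transmitters on NACKs for $N=\lfloor4/\mu_P\rfloor$ slots therefore defines a code without feedback. By Markov's inequality its error probability is at most $1/2$. So (22) gives $(\mathcal B/2-1)\log2\le4T\bar{\mathcal C}/\mu_P$, which proves the upper bound.

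For the lower bound, take $\beta=\frac13\min(\sigma_{PS}^2,\sigma_{SD}^2)\log L$. With probability at least $L^{-2/3}$, a given SU decodes in the first slot and has forward power gain above $\beta$ in the second. Each protocol therefore finishes within two slots, except with probability at most $e^{-L^{1/3}}$. From any stage, the mean remaining service time is at most $2L^{1/3}$. Hence $1/\mu_P\le2+2L^{1/3}e^{-L^{1/3}}$, and the throughput is $\mu_P\log(1+\beta)$. ∎

### C. Analog sources

Theorem 4 does not require $X$ to be a codeword. Let $X$ be a memoryless Gaussian source of fixed variance, observed by $L$ sensors of fixed power as in (1). The rate-distortion bound then forces a mean square error of $\Omega((\log L)^{-21})$. With known phases, uncoded transmission attains $O(1/L)$. Thus no block code recovers a polynomial gain from averaging over the air when the phases are unknown.

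## VII. Conclusion

We showed that, without forward phase knowledge or feedback, two-hop cooperation by $L$ secondary users under symmetric Rayleigh fading gives capacity of order $\log\log L$ for every coherence time. Decoding and retransmission by one selected SU already has this order, and more elaborate codes can gain at most a constant factor. The leading constant, which lies between $1/2$ and $22$, is not determined here. The converse does not cover SUs that exchange information about the primary packet, or feedback that does more than end its transmission.

## Appendix A: Derivation of (8)

Put $s=1/K$, and let $f_j(y)$ be the density of $J$ at $j$ given $Y=y$. Define

$$P(j\mid x)=Ef_j(x+Z'),\qquad Q(j\mid y)=Ef_j(y+\sqrt{1-s}\,Z').$$

Since $Q(\cdot\mid y)$ is a probability density,

$$I(X;J\mid X+\xi)\le E\log\frac{P(J\mid X)}{Q(J\mid X+\xi)} .$$

Borell's reverse hypercontractive inequality [21] states that $E\log T_{\sqrt s}f\ge(1-s)^{-1}\log Ef^{1-s}$ for $f\ge0$. Fix $x$ and $j$, and let $\nu$ be the posterior law of the noise in $Y$. Borell's inequality followed by Jensen's inequality gives

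$$E_\xi\log\frac{Q(j\mid x+\xi)}{P(j\mid x)}\ge\frac1{1-s}\log E_{z\sim\nu}\Big(\frac{f_j(x+z)}{P(j\mid x)}\Big)^{-s}\ge-\frac s{1-s}D\big(\nu\,\|\,\mathcal{CN}(0,I)\big).$$

The mean of the last divergence is $I(Y;J\mid X)$. This proves (8).

## Appendix B: Derivation of (9) and (10)

For a bounded positive semidefinite matrix function $H$, put

$$\mathrm{Ent}(H)=E\,\mathrm{tr}(H\log H)-\mathrm{tr}(\bar H\log\bar H).$$

We recall the standard semigroup proof of

$$\mathrm{Ent}(T_\rho H)\le\rho^2\,\mathrm{Ent}(H). \tag{23}$$

By continuity we may add a small multiple of $I$ to $H$. Let $H_t=T_{e^{-t}}H$. In standard real coordinates, integration by parts gives

$$-\frac d{dt}\mathrm{Ent}(H_t)=\mathcal J(t):=\sum_jE\,\kappa(H_t,\partial_jH_t),$$

where

$$\kappa(A,F)=\int_0^\infty\mathrm{tr}\big[F(A+uI)^{-1}F(A+uI)^{-1}\big]\,du .$$

The function $\kappa$ is quadratic in $F$ and jointly convex [22]. Also $\partial_jH_{t+s}=e^{-t}T_{e^{-t}}\partial_jH_s$. Hence $\mathcal J(t+s)\le e^{-2t}\mathcal J(s)$, and integrating over $s>0$ proves (23).

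For (9), apply the scalar case of (23) to $f_j(x+\cdot)$ with $\rho^2=\alpha$. Then integrate over $j$ and $x$.

For (10), the quantum Pinsker inequality gives

$$\big(E\|T_\rho H-\bar H\|_1\big)^2\le2\,\mathrm{tr}\bar H\cdot\mathrm{Ent}(T_\rho H).$$

Since $H\preceq I$, we have $\mathrm{Ent}(H)\le\mathrm{tr}(-\bar H\log\bar H)$. Now use (23).
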